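# A tight pass lower bound for the bottleneck transportation problem with streamed destinations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Woeginger [Operations Research Letters 24 (1999), 25–28] solve the bottleneck transportation problem with $s$ sources and $n$ destinations by treating each of the $2^s$ sets of sources in $O(n)$ time. We ask how far the product $2^s n$ can be avoided when the destinations must be read sequentially.

We show that every randomized algorithm that finds the optimal value in $p$ passes needs $\Omega\big(\min\{n,(2^s n)^{1/p}\}/(sp^4)\big)$ bits of memory. A deterministic algorithm with unrestricted running time matches this up to a constant factor in the number of passes. With $M$ words of memory, $\Theta(\log(2^s n)/\log M)$ passes are necessary and sufficient whenever $(s+\log n)^C\le M\le n/(s+\log n)^C$, where $C$ is an absolute constant.

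**Keywords.** Transportation problem, bottleneck cost, data stream, lower bound.

## 1 Introduction

An instance of the *bottleneck transportation problem* (BTP) consists of supplies $a_i$ at $s\ge2$ sources, demands $b_j$ at $n$ destinations, and costs $c_{ij}$. The data are non-negative integers with $\sum_i a_i=\sum_j b_j>0$. We want to find the optimal value $c^{opt}$ of

$$
\begin{array}{llll}
\text{(BTP)} & \min & \max\{c_{ij}:\ x_{ij}>0\} & \\
& \text{s.t.} & \sum_{j} x_{ij} = a_i & \text{for every source } i\\
& & \sum_{i} x_{ij} = b_j & \text{for every destination } j\\
& & x\ge 0.
\end{array}
$$

Hochbaum & Woeginger [9] rewrite the BTP with one constraint for each set of sources, and they solve one weighted selection problem per constraint. Their running time $O(2^s n)$ is optimal for fixed $s$. No lower bound on time can justify the factor $2^s$, since the BTP is polynomially solvable. We will see that this factor does have a counterpart in the memory requirement.

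We use the multi-pass streaming model. The algorithm knows $s$, $n$ and the supplies. In each *pass* it reads the columns $(b_j,c_{1j},\dots,c_{sj})$ in the order $j=1,\dots,n$. A randomized algorithm must be correct with probability at least $2/3$ on every instance. Memory is measured in bits or in *words*, whose length is logarithmic in $s$, $n$ and the largest input number. Logarithms have base two, and we abbreviate

$$\sigma=\log(2^s n)=s+\log n .$$

The formulation in [9] suits this model, because each of its constraints is a sum over the destinations. One may alternately pick quantiles of the remaining costs and evaluate all constraints at these quantiles. This takes roughly $2^s n^{O(1/p)}$ words in $p$ passes.

For two sources, the BTP contains the selection problem. Munro & Paterson [12] solve selection in $p$ passes with about $n^{1/p}$ words, and Guha & McGregor [7] show that $n^{1/p}/p^{O(1)}$ bits are necessary. For weighted minimum cuts between two terminals of a $v$-vertex graph, Assadi, Chen & Khanna [1] prove a bound of $\Omega(v^2/p^5)$ bits; the dependence on $p$ is improved in [2]. Such bounds are at most quadratic in the number of vertices. Chakrabarty, Graur, Jiang & Sidford [5] show that minimizing a submodular function on $s$ elements takes $\Omega(s/\log s)$ rounds of polynomially many value queries. This oracle bound does not apply to an algorithm that sees the columns.

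On the algorithmic side, the $O(s\log s)$-round method of Jiang [10] for submodular functions can test a single cost threshold with one pass per round. A search over the thresholds with memory $M$ then *multiplies* the number of passes by about $\log n/\log M$. A similar product of the dimension and $\log n/\log M$ occurs in the linear programming algorithm of Assadi, Karpov & Zhang [3].

**Contribution of this note.** We prove that $p$ passes require $\Omega\big(\min\{n,(2^s n)^{1/p}\}/(sp^4)\big)$ bits. With costs in $\{0,1\}$, they still require $\Omega\big(\min\{n,2^{s/p}\}/(sp^4)\big)$ bits. So for any fixed number of passes, the memory is either exponential in $s$ or within a factor $O(s)$ of $n$.

We also show that the lower bound is tight up to a constant factor in the number of passes. For $\sigma^C\le M\le n/\sigma^C$, the optimal number of passes with $M$ words is

$$\Theta\!\left(\frac{s+\log n}{\log M}\right).$$

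Thus the contributions of the sources and of the destinations *add*. The upper bound is deterministic, and it holds for supplies, demands and costs of any size. It concerns the optimal value only, and it does not restrict the running time.

**Organization of the note.** Section 2 collects three tools. Section 3 constructs the hard instances, and Section 4 gives the matching algorithm.

## 2 Technical Preliminaries

Let $V$ be the set of sources. As in [9], the *label* of destination $j$ at threshold $c$ is $\ell(c,j)=\{i: c_{ij}\le c\}$. For $S\subseteq V$ put

$$f_c(S)=\sum_{i\in S}a_i-\sum_{j:\ \ell(c,j)\subseteq S}b_j .$$

We call $c$ *feasible* if $c\ge c^{opt}$. The following criterion is due to Gale [6]; see [9, Lemma 2].

**Lemma 1** *The threshold $c$ is feasible if and only if $f_c(S)\ge0$ for all $S\subseteq V$.* ∎

Note that $f_c(V)=0$, and that $f_c(S)$ is non-decreasing in $c$. By considering each destination separately, we also get

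$$f_c(S)+f_c(S')-f_c(S\cup S')-f_c(S\cap S')=\sum_j b_j, \tag{1}$$

where the sum is over the destinations whose label lies in $S\cup S'$, but neither in $S$ nor in $S'$.

The second tool is a multi-party pointer chasing bound. Results of this kind go back to Nisan & Wigderson [14], and a multi-party version is used in [7]. We prove the form that we need.

Let $Y_0,\dots,Y_{p+1}$ be finite sets with $Y_0=\{y_0\}$, $|Y_{p+1}|=2$, and $|Y_t|\ge N$ for $1\le t\le p$. For $0\le t\le p$, player $t$ holds a table $T_t:Y_t\to Y_{t+1}$. The tables are uniformly random and independent, and they define the pointers $y_{t+1}=T_t(y_t)$. In each of $p$ rounds, the players $p,p-1,\dots,0$, in this order, write $B$ bits each on a common board.

**Lemma 2** *If $y_{p+1}$ can be guessed with probability at least $2/3$ from the final board and from $y_1,\dots,y_p$, then $B\ge N/(18p^3)$.*

**Proof.** By averaging we may assume that the protocol is deterministic. At the end of round $t$, let player $t-1$ also write $y_t$. This is possible because $y_{t-1}$ is already known. Let $H_t$ be the board at that moment, with $H_0$ empty. Let $G_t$ be the board just after player $t$ has written in round $t$.

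Every message is a function of the board and of a single table. Hence the tables remain independent conditioned on the board, and a message changes only the conditional distribution of its writer's table.

Let $\delta_t$ be the expected total variation distance between the distribution of $y_{t+1}$ given $H_t$ and the uniform distribution. Then $\delta_0=0$. For $t\ge1$ and $y\in Y_t$, let $e(G_t,y)\in[0,1]$ be the distance from uniform of the distribution of $T_t(y)$ given $G_t$.

Player $t$ is silent between $G_t$ and $H_t$, so $\delta_t=\mathbb E\,e(G_t,y_t)$. Player $t-1$ is silent between $H_{t-1}$ and $G_t$, so $y_t$ has the same distribution given $G_t$ as given $H_{t-1}$. Therefore

$$\delta_t\le\delta_{t-1}+\frac1{|Y_t|}\sum_{y\in Y_t}\mathbb E\,e(G_t,y).$$

Player $t$ has written at most $pB$ bits of $G_t$. The chain rule and the independence of the table entries give

$$\sum_{y}I(T_t(y);G_t)\le I(T_t;G_t)\le pB.$$

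By the inequalities of Pinsker and Jensen, $\delta_t\le\delta_{t-1}+\sqrt{pB/(2N)}$. The guess is correct with probability at most $1/2+\delta_p$. Hence $p\sqrt{pB/(2N)}\ge1/6$. ∎

The third tool is the standard merge-and-reduce summary; see Bagchi, Chaudhary, Eppstein & Goodrich [4].

**Lemma 3** *Consider a stream of at most $\nu$ items with non-negative weights of total $W$, and a given family of ranges (sets of items) that cuts out at most $R$ different subsets of the stream. One deterministic pass finds a reweighted list of items, of total weight $W$, that gives the weight of every range up to an error of $\varepsilon W$. It stores $O(\varepsilon^{-2}\log^3(2\nu)\log(2R))$ items.*

**Proof.** Put $h=\lceil\log(2\nu)\rceil$. Keep lists for blocks of $1,2,4,\dots$ items, and merge two blocks whenever they have equal length. After a merge, replace the united list by $m=O(h^2\varepsilon^{-2}\log(2R))$ of its items, with repetitions allowed, which share its weight equally. Choose them so that no range changes by more than $\varepsilon/h$ times the weight of the block.

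By Hoeffding's inequality, a sample drawn in proportion to the weights has this property with positive probability. So a suitable choice can be found by exhaustive search. At most $h$ lists are kept, and every item belongs to at most $h$ merged blocks. ∎

Our ranges will be intervals of integers, or they will be indexed by the subsets of $V$. In both cases the search can run through them one at a time, reusing its memory.

## 3 The lower bound

We encode the tables of Lemma 2 in an instance of the BTP. Each pointer has two parts. One part is a digit of the critical threshold, as in the lower bound for selection [7]. The other part is a piece of the critical set of sources. It is enforced by weights that decrease from one level to the next, an idea also used in [1, 5]. The costs ensure that at any threshold, only the table entries for its digits influence the choice of the set.

**Pointers.** Fix positive integers $L_1,\dots,L_p$ and even integers $d_1,\dots,d_p\ge0$ with $\sum_t d_t\le s-2$. Choose disjoint blocks $U_1,\dots,U_p$ of sources with $|U_t|=d_t$, and let $U$ be their union. Two further sources are the *anchor* $o$ and the *reserve* $r$. Put $U_0=U_{p+1}=\emptyset$, $d_0=d_{p+1}=0$, $L_0=1$ and $L_{p+1}=2$.

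Let $X_t$ be the family of all subsets of $U_t$ of size $d_t/2$, and let $q_t=|X_t|$. The pointer sets are

$$Y_t=\{0,\dots,L_t-1\}\times X_t .$$

We write $y_t=(z_t,x_t)$. The bit to be guessed is $z_{p+1}$.

**Costs.** Number the strings $(\zeta_1,\dots,\zeta_p)$ with $0\le\zeta_t<L_t$ in lexicographic order, starting from $0$. For a string $\zeta$ of length $t\le p$, the numbers of its extensions form an interval $I(\zeta)$. A destination of *type* $(E,\zeta)$, where $E\subseteq V\setminus\{o\}$, has

- cost $0$ at the anchor,
- cost $\min I(\zeta)$ at the sources in $E$,
- cost $1+\max I(\zeta)$ at all other sources.

As the threshold $c\ge0$ grows, the destination goes through three states. Before $I(\zeta)$ it is *waiting*, with label $\{o\}$. Inside $I(\zeta)$ it is *active*, with label $\{o\}\cup E$. After $I(\zeta)$ its label is $V$.

**Demands.** Define

$$A_{p+1}=1,\qquad D_t=q_t\,(d_{t+1}/2+L_{t+1}+1)\,A_{t+1}\quad(0\le t\le p),$$

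$$A_p=D_p,\qquad A_t=D_t+L_{t+1}A_{t+1}\quad(0\le t<p).$$

Player $t$ creates the destinations of *level* $t$. For every string $\zeta$ of length $t$ and every $x\in X_t$, the player looks up $(z',x')=T_t(\zeta_t,x)$, where $\zeta_0=0$, and creates

- one destination of type $(x\cup x',\zeta)$ with demand $(d_{t+1}/2+1+z')A_{t+1}$,
- one destination of type $(\{r\},\zeta)$ with demand $(L_{t+1}-z')A_{t+1}$.

The sum of these two demands does not depend on the table. Hence the destinations with a given string $\zeta$ of length $t$ have total demand $D_t$, and those whose string begins with $\zeta$ have total demand $A_t$. The number of destinations so far is

$$n_0=2\sum_{t=0}^p L_1\cdots L_t\,q_t .$$

We assume $n_0<n$.

**Supplies.** Every source in $U_t$ has supply $A_t$. Moreover,

$$a_o=1+\sum_{t=1}^pL_tA_t,\qquad a_r=A_0+n,$$

and any remaining sources have supply zero. The surplus is shared by $n-n_0$ *dummy* destinations, all of whose costs are zero. Neither the supplies nor the dummies depend on the tables.

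**Lemma 4** *Let $c^*$ be the number of the string $(z_1,\dots,z_p)$. Then $c^*$ is feasible if and only if $z_{p+1}=0$.*

**Proof.** We check the conditions of Lemma 1. A set without the anchor contains no label. A proper subset of $V$ with the reserve contains no dummy label, and its supply exceeds the total demand $A_0$ of the other destinations. Sources outside $U\cup\{o,r\}$ occur only in the label $V$. It therefore suffices to consider the sets $\{o\}\cup S$ with $S\subseteq U$.

A destination is waiting at $c^*$ if and only if, for some $t$, its string begins with $(z_1,\dots,z_{t-1},\zeta_t)$ where $\zeta_t>z_t$. It is active if and only if its string is a prefix of $(z_1,\dots,z_p)$. Let $\varphi_t(S)$ be the demand of the active destinations of level $t$ with $E\subseteq S$, minus $A_{t+1}|S\cap U_{t+1}|$. Then

$$-f_{c^*}(\{o\}\cup S)=\sum_{t=1}^p(L_t-1-z_t)A_t+\sum_{t=0}^p\varphi_t(S)-a_o. \tag{2}$$

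Suppose that $S\cap U_t=x_t$. All members of $X_t$ have the same size. So the only active destination of level $t$ that can count is the one with $E=x_t\cup x_{t+1}$. It follows that

$$
\begin{array}{ll}
\varphi_t(S)=(1+z_{t+1})A_{t+1} & \text{if } S\cap U_{t+1}=x_{t+1},\\
\varphi_t(S)\le z_{t+1}A_{t+1} & \text{otherwise.}
\end{array}\tag{3}
$$

Indeed, a proper superset of $x_{t+1}$ pays for an additional source, and a set that does not contain $x_{t+1}$ has $\varphi_t(S)\le0$.

We claim that $S^*=x_1\cup\dots\cup x_p$ maximizes (2). Let $S\ne S^*$, and let $U_{t+1}$ be the first block on which the two sets differ. The terms $\varphi_0,\dots,\varphi_{t-1}$ agree on $S$ and $S^*$. By (3), $\varphi_t(S)\le\varphi_t(S^*)-A_{t+1}$. The later terms are non-negative on $S^*$, and on $S$ they add up to at most $D_{t+1}+\dots+D_p\le A_{t+1}$. This proves the claim.

For $S=S^*$, substitute (3) into (2). The digits $z_1,\dots,z_p$ cancel, and the value is $z_{p+1}$. ∎

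Now list the destinations by levels $p,p-1,\dots,0$, followed by the dummies. The players can simulate a $p$-pass algorithm with $B\ge1$ bits of memory by writing its state on the board; player $0$ also handles the dummies. The final board determines the output, and $y_1,\dots,y_p$ determine $c^*$. Lemmas 2 and 4 yield

$$B\ \ge\ \frac{1}{18p^3}\,\min_{1\le t\le p}L_tq_t. \tag{4}$$

**Choice of the parameters.** Put $n'=n/(2p+3)$. We may assume $n'\ge1$ and $p\le\sigma$, since the bounds to be proved are $O(1)$ otherwise. To ensure $n_0<n$, it suffices that

$$L_1\cdots L_t\,q_t\le n'\qquad\text{for }1\le t\le p. \tag{5}$$

Let $\mu=\min\{n',(2^sn')^{1/p}\}$. Let $d$ be the largest even integer with $(p-1)d\le s-2$ and $2^d\le\mu$, and let $L=\max\{1,\lfloor\mu/2^{d+4}\rfloor\}$. Then $\mu/32\le L2^d\le\mu$. We choose

$$(L_t,d_t)=(L,d)\ \text{ for }1\le t<p,\qquad (L_p,d_p)=(\lfloor\mu\rfloor,0).$$

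Since $L_tq_t\le\mu$ for $1\le t\le p$, condition (5) follows from $L^{p-1}\le n'/\mu$. This inequality is clear if $L=1$. If $L>1$, then $2^{d+2}\le\mu$, and the maximality of $d$ gives $(p-1)(d+2)>s-2$. Hence $(p-1)(d+4)\ge s$, and

$$L^{p-1}\le\mu^{p-1}/2^s\le n'/\mu.$$

Finally, $q_t\ge2^{d_t}/(d_t+1)$ implies $L_tq_t\ge\mu/(32s)$ for $1\le t\le p$.

A second choice produces costs in $\{0,1\}$. Take $L_t=1$ and $d_t=d$ for $1\le t\le p$, where $d$ is now the largest even integer with $pd\le s-2$ and $2^d\le n'$. Then (5) holds, and $q_t\ge\min\{n',2^{s/p}\}/(16s)$.

In both cases the costs are at most $n$. Moreover $A_t\le3\cdot2^{d_t+d_{t+1}}L_{t+1}A_{t+1}$, so that $A_0\le2\cdot3^{p+1}4^sn$. All numbers in the instance therefore have $O(\sigma)$ bits. Inserting the two choices into (4) gives our main result.

**Theorem 5** *For all $s\ge2$ and $n,p\ge1$, every randomized $p$-pass algorithm for the optimal value of the $s\times n$ bottleneck transportation problem uses*

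$$\Omega\!\left(\frac{\min\{n,\ (2^sn)^{1/p}\}}{s\,p^4}\right)$$

*bits of memory. If all costs are in $\{0,1\}$, it uses $\Omega\big(\min\{n,2^{s/p}\}/(sp^4)\big)$ bits. Both bounds hold for inputs whose numbers have $O(s+\log n)$ bits.* ∎

The second bound concerns the question whether the optimal value is zero. It therefore also applies to the linear objective $\sum c_{ij}x_{ij}$, and to approximation within any factor.

## 4 The matching algorithm

By Lemma 1, the value $c^{opt}$ is determined by the $2^s\cdot sn$ inequalities $f_c(S)\ge0$, where $c$ runs through the entries of the cost matrix. We will dispose of all but a fraction $1/K$ of the remaining inequalities in three passes.

The plan is to evaluate a small sample of inequalities, to sort it by value, and to infer most of the others. This pattern is borrowed from the work of Kane, Lovett, Moran & Zhang [11] on comparison queries. The inference step for the BTP is Lemma 6 below.

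We first describe its output. Let $m=\sigma^{O(1)}$ bound the length of the list in Lemma 3 for $n$ items, $2^s$ ranges and $\varepsilon=1/(2s^2)$. A *clause* consists of

- sets $P_1,\dots,P_s\subseteq V$,
- at most $m$ pairs $(k,E)$ with $k\in V$ and $E\subseteq V$,
- one linear inequality in the zero-one variables $[i\in S]$ for $i\in V$, and $[k\in S,\ E\not\subseteq S]$ for the listed pairs.

A set $S$ is *closed* if $P_i\subseteq S$ for all $i\in S$. The clause *accepts* the closed sets that satisfy its inequality. A *test* is a list of at most $s^2$ clauses. It accepts $S$ if one of its clauses does, and it *rejects* $S$ otherwise. A test is *sound at $c$* if it accepts only sets with $f_c(S)\ge0$. It is then sound at all larger thresholds.

A linear inequality in $u$ zero-one variables has an equivalent form with integer coefficients of $O(u\log u)$ bits (Muroga, Toda & Takasu [13]). Hence every test is equivalent to one that is encoded in $\beta=\sigma^{O(1)}$ bits, however large the input numbers are.

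**Lemma 6** *Let a threshold $c$ and a list $\mathcal N$ of sets of sources be given. In two passes and with $(|\mathcal N|+1)\sigma^{O(1)}$ words, one can either establish that $c$ is infeasible, or find a test that is sound at $c$ and accepts every set in $\mathcal N$.*

**Proof.** Write $f=f_c$ and $\ell(j)=\ell(c,j)$, and ignore destinations of demand zero. The first pass evaluates $f$ on $\emptyset$ and on all sets in $\mathcal N$. If a value is negative, then $c$ is infeasible. Otherwise all labels are non-empty, and we sort $\mathcal N$ so that $0\le f(S_1)\le f(S_2)\le\cdots$.

For an index $h$, let $P_i^h$ be the intersection of those sets among $S_1,\dots,S_h$ that contain $i$; an empty intersection equals $V$. Call $h$ a *leader* if $h=1$, or if the tuple $(P_1^h,\dots,P_s^h)$ differs from the tuple for $h-1$. The sets $P_i^h$ can only shrink as $h$ grows, so there are at most $s^2$ leaders.

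Every set $S_g$ is closed for its own tuple, which is the tuple of the last leader $h\le g$. Also $f(S_g)\ge f(S_h)$. So it suffices to build, for every leader $h$, a sound clause that accepts all closed sets with $f(S)\ge f(S_h)$.

Fix a leader $h$, and put $\Delta=f(S_h)$ and $P_i=P_i^h$. Note that $i\in P_i$, and that $k\in P_i$ implies $P_k\subseteq P_i$. Number the sources so that $|P_1|\le\dots\le|P_s|$. Let $Q_i=P_1\cup\dots\cup P_i$, so that $Q_0=\emptyset$ and $Q_s=V$. Let $\tau(j)$ be the smallest $i$ with $\ell(j)\subseteq Q_i$. Call $j$ *loose* if $\ell(j)\not\subseteq P_{\tau(j)}$, and let $W$ be the total demand of the loose destinations.

First we express $f$ on a closed set $S$. If $\tau(j)=i$, then $\ell(j)$ contains a source $k\in P_i\setminus Q_{i-1}$. This source has $k\ge i$ and $P_k\subseteq P_i$, and hence $P_k=P_i$. Thus $\ell(j)\subseteq S$ implies $\tau(j)\in S$. If $j$ is not loose, the converse holds as well. With $e_i=a_i-\sum_{j:\tau(j)=i}b_j$ we obtain

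$$f(S)=\sum_{i\in S}e_i+\sum_{j\text{ loose}}b_j\,[\tau(j)\in S,\ \ell(j)\not\subseteq S]. \tag{6}$$

Next we show that $W\le s^2\Delta$ if $c$ is feasible. In that case $f\ge0$, and (1) gives $f(S\cap S')\le f(S)+f(S')$. Each $P_i$ is either $V$ or the intersection of at most $s$ of the sets $S_1,\dots,S_h$, one for each excluded source. Hence $f(P_i)\le s\Delta$. Applied to $Q_{i-1}$ and $P_i$, the right-hand side of (1) is exactly the demand of the loose destinations with $\tau(j)=i$. Summing over $i$, we get

$$W\le\sum_{i=1}^s\big(f(Q_{i-1})+f(P_i)-f(Q_i)\big)=\sum_{i=1}^sf(P_i)\le s^2\Delta .$$

The second pass treats all leaders at the same time. For each of them it computes $W$ and the numbers $e_i$. It also applies Lemma 3 with $\varepsilon=1/(2s^2)$ to the loose destinations, with one range for each set $S$ as in (6).

If $W>s^2\Delta$ for some leader, then $c$ is infeasible. Otherwise, replacing the last sum in (6) by its estimate gives a function $\tilde f$ with $|\tilde f(S)-f(S)|\le\Delta/2$ on all closed sets. The clause with the inequality $\tilde f(S)\ge\Delta/2$ accepts only sets with $f(S)\ge0$, and it accepts all closed sets with $f(S)\ge\Delta$. This includes the case $\Delta=0$, where $W=0$ and the estimate is exact. ∎

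Since tests have short encodings, a test that accepts a well-chosen sample must accept most sets. This is the $\varepsilon$-net argument of Haussler & Welzl [8].

**Lemma 7** *Let $\mathcal S$ be the family of sets that are rejected by every test in a stored list. Given $c$ and an integer $K\ge2$, two passes and $K\sigma^{O(1)}$ additional words suffice either to establish that $c$ is infeasible, or to find a test that is sound at $c$ and rejects at most $|\mathcal S|/K$ members of $\mathcal S$.*

**Proof.** If $\mathcal S$ is empty, return the empty test. Otherwise call a test *bad* if it rejects more than $|\mathcal S|/K$ members of $\mathcal S$. A fixed bad test accepts $K\beta$ independent random members of $\mathcal S$ with probability at most $e^{-\beta}$. Up to equivalence there are at most $2^\beta$ tests. So there is a list $\mathcal N$ of $K\beta$ sets that no bad test accepts completely.

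Such a list can be found within the stated memory, and without reading the input, by running through all lists, all encoded tests and all sets. Apply Lemma 6 to it. ∎

If all costs are in $\{0,1\}$, we simply apply Lemma 7 repeatedly with $c=0$ and store each new test. After at most $\lfloor s/\log K\rfloor+1$ applications, either $0$ has been found infeasible, or $\mathcal S$ is empty and $0$ is feasible.

For general costs we shrink the families and search for the threshold at the same time. The algorithm maintains an infeasible integer $\lambda$ and a partition of the integers above $\lambda$ into intervals. Every interval $I$ carries a list of tests that are sound at all $c\in I$. Let $\mathcal S_I$ be the family of sets that all these tests reject. Give every matrix entry $c_{ij}\in I$ the weight $|\mathcal S_I|$, and let $\Phi$ be the total weight of the entries above $\lambda$.

Initially $\lambda=-1$, there is a single interval with no tests, and $\Phi=2^ssn$. While $\Phi>0$, we carry out the following *phase*.

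1. In one pass, apply Lemma 3 to the weighted matrix entries, with intervals as ranges and $\varepsilon=1/(4K)$. Choose at most $4K$ quantiles of the resulting list, so that every interval avoiding them has estimated weight at most $\Phi/(4K)$. Refine the partition by making each quantile an interval of its own. The pieces inherit their tests. Now every interval is a single integer or has true weight at most $\Phi/(2K)$.

2. In two passes, apply Lemma 7 to all intervals simultaneously. For the interval $I$, use the family $\mathcal S_I$, the threshold $\min I$, and the parameter $2K$. Add each returned test to the list of its interval.

3. If some threshold was found infeasible, let $I^*$ be the last interval for which this happened. Set $\lambda=\min I^*$, and discard all integers up to $\lambda$.

The invariants are preserved because $f_c$ is non-decreasing in $c$. What remains of $I^*$, if there is such an interval, has weight at most $\Phi/(2K)$. Every other surviving interval has received a new test, which reduces its weight by a factor of at least $2K$. So the new total weight is at most $\Phi/K$.

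After at most $\lfloor\log(2^ssn)/\log K\rfloor+1=O(\sigma)$ phases we have $\Phi=0$. Every matrix entry above $\lambda$ then lies in an interval with $\mathcal S_I=\emptyset$, and it is feasible by Lemma 1. Since $c^{opt}$ is a matrix entry and $\lambda$ is infeasible, $c^{opt}$ is the smallest entry above $\lambda$. One more pass finds it.

At any time there are $O(K\sigma)$ intervals with $O(\sigma)$ tests each. Steps 1 and 2 both use $K^2\sigma^{O(1)}$ words. We have proved the following theorem.

**Theorem 8** *For every integer $K\ge2$, the optimal value of the $s\times n$ bottleneck transportation problem can be computed deterministically in $3\lfloor\log(2^ssn)/\log K\rfloor+4$ passes with $K^2\sigma^{O(1)}$ words. If all costs are in $\{0,1\}$, then $2\lfloor s/\log K\rfloor+2$ passes and $K\sigma^{O(1)}$ words suffice.* ∎

**Corollary 9** *There is a constant $C$ such that for $\sigma^C\le M\le n/\sigma^C$, the number of passes needed to compute $c^{opt}$ with $M$ words is $\Theta\big((s+\log n)/\log M\big)$. For costs in $\{0,1\}$ it is $\Theta(1+s/\log M)$. Both statements hold for deterministic and for randomized algorithms.*

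**Proof.** For the upper bounds, take $K=\lfloor M^{1/4}\rfloor$ in Theorem 8. For the lower bounds we may assume $p\le\sigma$. On the instances of Theorem 5 a word has $O(\sigma)$ bits, so

$$\min\{n,2^{\sigma/p}\}=O(M\sigma^6).$$

If $C$ is large enough, the right-hand side is smaller than both $n$ and $M^2$. Hence $p>\sigma/(2\log M)$. For costs in $\{0,1\}$, the same argument gives $p>s/(2\log M)$. ∎

The algorithm of Theorem 8 uses exhaustive search and does not produce the shipments $x_{ij}$. We do not know whether the same number of passes can be achieved in polynomial time, or together with an optimal transportation plan.

## References

[1] S. ASSADI, Y. CHEN, AND S. KHANNA, Polynomial pass lower bounds for graph streaming algorithms, *Proceedings of STOC*, 2019; arXiv:1904.04720.

[2] S. ASSADI, P. GHOSH, B. LOFF, P. MITTAL, AND S. MUKHOPADHYAY, Polynomial pass semi-streaming lower bounds for $k$-cores and degeneracy, *Proceedings of CCC*, 2024.

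[3] S. ASSADI, N. KARPOV, AND Q. ZHANG, Distributed and streaming linear programming in low dimensions, *Proceedings of PODS*, 2019; arXiv:1903.05617.

[4] A. BAGCHI, A. CHAUDHARY, D. EPPSTEIN, AND M.T. GOODRICH, Deterministic sampling and range counting in geometric data streams, *ACM Transactions on Algorithms* **3**, 2007.

[5] D. CHAKRABARTY, A. GRAUR, H. JIANG, AND A. SIDFORD, Improved lower bounds for submodular function minimization, *Proceedings of FOCS*, 2022; arXiv:2207.04342.

[6] D. GALE, A theorem on flows in networks, *Pacific Journal of Mathematics* **7**, 1957, 1073–1082.

[7] S. GUHA AND A. MCGREGOR, Stream order and order statistics: Quantile estimation in random-order streams, *SIAM Journal on Computing* **38**, 2009, 2044–2059.

[8] D. HAUSSLER AND E. WELZL, $\varepsilon$-nets and simplex range queries, *Discrete & Computational Geometry* **2**, 1987, 127–151.

[9] D.S. HOCHBAUM AND G.J. WOEGINGER, A linear time algorithm for the bottleneck transportation problem with a fixed number of sources, *Operations Research Letters* **24**, 1999, 25–28.

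[10] H. JIANG, Minimizing convex functions with integral minimizers, *Proceedings of SODA*, 2021.

[11] D.M. KANE, S. LOVETT, S. MORAN, AND J. ZHANG, Active classification with comparison queries, *Proceedings of FOCS*, 2017.

[12] J.I. MUNRO AND M.S. PATERSON, Selection and sorting with limited storage, *Theoretical Computer Science* **12**, 1980, 315–323.

[13] S. MUROGA, I. TODA, AND S. TAKASU, Theory of majority decision elements, *Journal of the Franklin Institute* **271**, 1961, 376–418.

[14] N. NISAN AND A. WIGDERSON, Rounds in communication complexity revisited, *SIAM Journal on Computing* **22**, 1993, 211–219.
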